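\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\dataset}{\mathcal{D}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\od}{\overline{d}}
\newcommand{\os}{\overline{s}}
\newcommand{\cost}{\operatorname{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Individual Preference Stability via a Quadratic Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we improve the guarantees known for individual preference (IP) stable clustering. A clustering is $t$-IP-stable if no point's average distance to its own cluster exceeds $t$ times its average distance to another cluster. We show that every finite metric space has a $3\sqrt3$-IP-stable $k$-clustering for every $k$, and we find one in polynomial time. Here $3\sqrt3<5.2$, while the best previous analysis gives $240$. Our algorithm can simultaneously approximate the $k$-means objective within a constant factor. We also show that natural local search always terminates when $t\ge3\sqrt3$, which was known only for $t\ge2\log n$, and that it can cycle for every $t<3$. On the negative side, we prove that the best stability factor of an instance is NP-hard to approximate within some constant greater than one. Finally, we give a weighted tree with no exactly IP-stable $3$-clustering, which disproves a conjecture of Ahmadi et al.
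\end{abstract}

\section{Introduction}\label{sec:intro}

Clustering is usually judged by a global cost, and a low cost says little about how any single point is treated. \citet{ahmadi2022} introduced \emph{individual preference (IP) stability} as a guarantee for each point: no point should find a foreign cluster closer, on average, than its own. They showed that exactly stable clusterings need not exist and that deciding existence is NP-hard. The basic question is therefore how small a factor $t$ of violation can always be achieved.

For general metrics on $n$ points, \citeauthor{ahmadi2022} obtained $t=\mathcal O(n)$, and $t=\mathcal O(\log^2n/\varepsilon)$ after discarding an $\varepsilon$-fraction of the points. \citet{aamand2023} achieved a constant by ball carving. Their proof, which does not optimize this constant, gives $t=240$, and we know of no smaller bound. \citet{mosenzon2024} studied the local search in which a point switches clusters whenever it gains more than a factor $t$. They proved that it terminates for $t\ge2\log n$. In this work, we show that a factor of $5.2$ suffices, even for local search.

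\paragraph{Our Contributions}
Our main result is that local search terminates in every metric space when $t\ge3\sqrt3$ (Theorem~\ref{thm:main}). The proof uses a new potential, defined by a convex quadratic program, whose marginals are comparable to the \emph{square} of the average distance (Section~\ref{sec:potential}).

A variant of local search finds a $3\sqrt3$-IP-stable $k$-clustering in deterministic polynomial time. Given any clustering, it returns a stable one whose $k$-means cost is at most $6$ times as large (Section~\ref{sec:algorithm}). This answers, for $k$-means, the question of \citet{aamand2023} whether stability can be combined with objectives other than $k$-center.

We complement this with three negative results. First, it is NP-hard to distinguish instances with an exactly stable clustering from those with no $1.001$-IP-stable one (Section~\ref{sec:hardness}). \citet{ahmadi2022} asked for hardness of approximation, and \citet{aamand2023} asked whether there is a PTAS. Second, local search can cycle for every $t<3$ (Section~\ref{sec:hardness}), so our analysis of it is tight up to a factor of $\sqrt3$. Third, \citet{ahmadi2022} conjectured that weighted trees have exactly stable $k$-clusterings for all $k$. We give a counterexample with six vertices and $k=3$ (Section~\ref{sec:special}).

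\section{Individual Preference Stability}\label{sec:def}

Let $(\dataset,d)$ be a metric space with $n$ points, given by its distance matrix. A \emph{$k$-clustering} $\sC=(C_1,\ldots,C_k)$ partitions $\dataset$ into exactly $k$ nonempty sets, and $C(x)$ is the set containing $x$. For nonempty $S\subseteq\dataset$, let
\[
\od(x,S)=\frac{1}{|S\setminus\{x\}|}\sum_{y\in S\setminus\{x\}}d(x,y),
\qquad\text{with }\od(x,\{x\})=0.
\]

\begin{definition}[Approximate IP-stability; \citealp{ahmadi2022}]
A point $x$ \emph{$t$-envies} a cluster $C'\ne C(x)$ if $\od(x,C(x))>t\cdot\od(x,C')$. A clustering is \emph{$t$-IP-stable} if no point $t$-envies a cluster. It is \emph{IP-stable} if it is $1$-IP-stable.
\end{definition}

A \emph{$t$-move} reassigns one point to a cluster that it $t$-envies. A point that is alone in its cluster envies no cluster, so $t$-moves preserve the number of clusters. \emph{Local search} starts from any $k$-clustering and makes $t$-moves in any order. If it stops, the result is $t$-IP-stable.

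\subsection{Related Work and Concepts}

\paragraph{Algorithms for IP-Stability}
The closest work to ours is that of \citet{mosenzon2024}. We follow their strategy of bounding the marginals of a cluster potential from both sides. We also use their two devices for obtaining polynomial running time: a merge-and-split step, and initialization by greedy $k$-center. The potential and its analysis are our contribution. They further give an $\tilde{\mathcal O}(nk)$-time algorithm with $t=\mathcal O(\log n)$, and they find a $3t^*$-IP-stable clustering whenever a $t^*$-IP-stable one exists with $t^*<0.001$. The algorithm of \citet{aamand2023} takes $\mathcal O(n^2\log n)$ time and also approximates $k$-center. Our running time bound is considerably larger than these.

\paragraph{Potentials and Centers}
Adding a point $x$ to a Euclidean cluster with $m$ points and mean $\mu$ raises its $k$-means cost by $\frac{m}{m+1}\|x-\mu\|^2$. This identity underlies the method of \citet{hartigan1975} and motivates our use of squares. In place of centers we use functions $f$ with $f(y)+f(z)\ge d(y,z)$, as in the tight span of \citet{isbell1964} and \citet{dress1984}.

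\paragraph{Hedonic Games}
As \citet{delahaye2026} point out, \citet{milchtaich2002} studied the same model on the real line. They proved that stable clusterings exist there and that $1$-moves can cycle. Our hardness reduction simulates a symmetric fractional hedonic game. For such games, \citet{brandl2015} proved that deciding the existence of a Nash stable partition is NP-hard. We need a constant gap, so we give a separate reduction with bounded degrees and weights.

\section{NP-Hardness of Approximation}\label{sec:hardness}

We begin with the limits on what can be achieved. The hardness result of \citet{ahmadi2022} concerns exact stability and holds for $k=2$. When $k$ is part of the input, we obtain a constant gap, which we have not optimized.

\begin{theorem}[Gap hardness]\label{thm:hardness}
Given a metric space and an integer $k$, it is NP-hard to distinguish the case that an IP-stable $k$-clustering exists from the case that no $1.001$-IP-stable $k$-clustering exists.
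\end{theorem}

The reduction is from partitioning a bounded-degree graph into triangles. It appears in the appendix, as do all proofs omitted from the main text. Unless $\mathrm P=\mathrm{NP}$, the theorem rules out a PTAS for the best stability factor of an instance. For local search we have a larger and unconditional lower bound.

\begin{theorem}[Cycles of local search]\label{thm:cycle}
For every $1\le t<3$, there is a clustering of a finite metric space from which an infinite sequence of $t$-moves can be made.
\end{theorem}

\section{Approximation Algorithms for IP-Stability}\label{sec:approx}

In this section, we first prove that local search terminates for $t\ge3\sqrt3$. We then modify it to run in polynomial time.

\subsection{Local Search with a Quadratic Potential}\label{sec:potential}

\paragraph{High-level Idea}
\citet{mosenzon2024} use a potential that grows by between $\od(x,S)$ and $t\cdot\od(x,S)$ when $x$ joins $S$. Every such potential needs $t=\Omega(\log n)$. To see this, take $m$ (nearly) coincident points and one point $y$ at distance $1$, and build this set starting from one of the $m$ points. Adding $y$ last costs at most $t$ in total, whereas adding $y$ first costs at least $1+\frac12+\dots+\frac1m$. This series converges once its terms are squared, which suggests a potential like the $k$-means cost.

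However, the $k$-means cost charges nothing for a point at the center of a widely spread cluster, although that point has a large average distance. We therefore give each cluster a radius $h$. Every member pays for this radius, and a member $y$ pays in addition for the amount $w_y$ by which it lies outside.

\begin{definition}[Potential]
Let $S\subseteq\dataset$ have $m\ge1$ points. A pair $(w,h)\in\R^S\times\R$ is \emph{feasible} for $S$ if
\begin{equation}\label{eq:feasible}
d(y,z)\le w_y+w_z+2h\qquad\text{for all distinct }y,z\in S.
\end{equation}
We define
\[
\Phi(S)=\min\Big\{\sum_{y\in S}w_y^2+2(m-1)h^2:\ (w,h)\text{ is feasible for }S\Big\},
\qquad \Phi(\sC)=\sum_{i=1}^k\Phi(C_i).
\]
\end{definition}

Singletons have potential $0$. Taking $w_y=d(c,y)$ and $h=0$ shows that
\begin{equation}\label{eq:center}
\Phi(S)\le\sum_{y\in S}d(c,y)^2
\end{equation}
for every point $c$ of $\dataset$, or of a metric space containing $\dataset$. We need two properties of optimal pairs.

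\begin{claim}\label{clm:kkt}
Let $|S|=m\ge2$ and let $(w,h)$ be optimal for $S$. Then $w\ge0$, $h\ge0$ and $\sum_{y\in S}w_y=2(m-1)h$.
\end{claim}

\begin{claim}\label{clm:three}
In the setting of Claim~\ref{clm:kkt}, let $x\notin S$, $b=\od(x,S)$ and
\[
W=\max\Big\{0,\ \max_{y\in S}\big(d(x,y)-w_y-2h\big)\Big\}.
\]
Then \textup{(i)} $h\le b$, \textup{(ii)} $W\le b+2h$, and \textup{(iii)} $W+h\le2b$.
\end{claim}

\begin{lemma}[Marginals of the potential]\label{lem:marginal}
For every nonempty $S\subset\dataset$ and $x\in\dataset\setminus S$,
\[
\frac{\od(x,S)^2}{9-1/n}\ \le\ \Phi(S\cup\{x\})-\Phi(S)\ \le\ 3\,\od(x,S)^2.
\]
\end{lemma}

\begin{proof}
Let $m=|S|$, $b=\od(x,S)$ and $\Delta=\Phi(S\cup\{x\})-\Phi(S)$.

For the lower bound, let $(w,h)$ be optimal for $S\cup\{x\}$. Its restriction is feasible for $S$, so $\Delta\ge w_x^2+2h^2$. Claim~\ref{clm:kkt} gives $\sum_{y\in S}w_y=2mh-w_x$. Averaging \eqref{eq:feasible} over the pairs $\{x,y\}$ with $y\in S$ yields
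\[
b\le w_x+\frac{2mh-w_x}{m}+2h=\Big(1-\frac1m\Big)w_x+4h.
\]
By the Cauchy--Schwarz inequality, $b^2\le\big((1-\frac1m)^2+8\big)(w_x^2+2h^2)\le(9-\frac1n)\Delta$.

For the upper bound, if $m=1$ then $\Delta\le b^2$ by \eqref{eq:center}. Otherwise, let $(w,h)$ be optimal for $S$ and let $W$ be as in Claim~\ref{clm:three}. Setting $w_x=W$ gives a feasible pair for $S\cup\{x\}$, so $\Delta\le W^2+2h^2$. By Claim~\ref{clm:three}, the point $(W,h)$ lies in the polygon with vertices
\[
(0,0),\quad(b,0),\quad(5b/3,\,b/3),\quad(b,b),\quad(0,b).
\]
At these vertices the convex function $W^2+2h^2$ equals $0$, $b^2$, $3b^2$, $3b^2$ and $2b^2$. Hence $\Delta\le3b^2$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $t\ge3\sqrt3$. In a finite metric space, every sequence of $t$-moves is finite. In particular, a $3\sqrt3$-IP-stable $k$-clustering exists for every $1\le k\le n$.
\end{theorem}

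\begin{proof}
Suppose that $x$ moves from $C$ to $C'$. Let $a=\od(x,C)$ and $b=\od(x,C')$, so that $3b^2<a^2/9$. Apply Lemma~\ref{lem:marginal} to $C\setminus\{x\}$ and to $C'$. The potential $\Phi(\sC)$ decreases by at least
\begin{equation}\label{eq:gain}
\frac{a^2}{9-1/n}-3b^2>\frac{a^2}{9-1/n}-\frac{a^2}{9}\ge\frac{a^2}{81n}>0.
\end{equation}
Thus no clustering occurs twice, and there are finitely many clusterings.
\end{proof}

\subsection{Polynomial Running Time and the $k$-means Objective}\label{sec:algorithm}

Next, we bound the running time and the cost of the output. The $k$-means cost of $\sC$ is
\[
\cost(\sC)=\sum_{i=1}^k\min_c\sum_{y\in C_i}d(c,y)^2,
\]
where $c$ ranges over $\dataset$. In the \emph{Euclidean version}, $\dataset\subset\R^p$ and $c$ ranges over $\R^p$.

\begin{claim}\label{clm:kmeans}
Every clustering satisfies $\Phi(\sC)\le\cost(\sC)\le6\,\Phi(\sC)$. In the Euclidean version, $6$ can be replaced by $3$.
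\end{claim}

\paragraph{Algorithm}
The input is a $k$-clustering $\sC_0$, and we may assume $k<n$. Following \citet{gonzalez1985}, pick $c_1$ arbitrarily, and pick each of $c_2,\ldots,c_{k+1}$ as far as possible from its predecessors. Let $\sC_1$ assign every point to the nearest of $c_1,\ldots,c_k$. Start from whichever of $\sC_0$ and $\sC_1$ has the smaller cost. While some point $x$ $3\sqrt3$-envies a cluster $C'$, do the following.
\begin{enumerate}
\item Let $a=\od(x,C(x))$. Let $z$ maximize $\od(z,C(z))$ over $\dataset$, and call the maximum $A$.
\item If $a\ge A/(6n)$, move $x$ to $C'$.
\item Otherwise, merge $C(x)$ with $C'$, and move $z$ into a new singleton cluster.
\end{enumerate}
The algorithm never evaluates $\Phi$.

\begin{theorem}\label{thm:algorithm}
The algorithm returns a $3\sqrt3$-IP-stable $k$-clustering $\sC$ using $\mathcal O(kn^5\log n)$ arithmetic operations. Moreover, $\cost(\sC)\le6\cost(\sC_0)$, and $\cost(\sC)\le3\cost(\sC_0)$ in the Euclidean version.
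\end{theorem}

\begin{proof}
We first show that each iteration keeps $k$ clusters and decreases $\Phi$ by at least $A^2/(2916n^3)$. For Step~2 this follows from \eqref{eq:gain}. In Step~3, let $U=C(x)\cup C'$. Then $\sum_{y\in U}d(x,y)\le na<A/6$, so $U$ has diameter less than $A/6$ and $z\notin U$. Since $A>0$, the point $z$ is not alone in its cluster, and the step again produces $k$ clusters. By \eqref{eq:center} with $c=x$, we have $\Phi(U)\le A^2/36$. By Lemma~\ref{lem:marginal}, separating $z$ saves at least $A^2/9$. The net decrease is at least $A^2/12$.

Next, distinct points $y,y'$ of a cluster $C$ satisfy
\[
|C|\,d(y,y')\le\sum_{v\in C}\big(d(y,v)+d(v,y')\big)\le2(|C|-1)A.
\]
So $w\equiv A$, $h=0$ is feasible for every cluster, and $\Phi(\sC)\le nA^2$. Each iteration therefore multiplies $\Phi$ by at most $1-1/(2916n^4)$.

Let $R>0$ be the distance from $c_{k+1}$ to $\{c_1,\ldots,c_k\}$. By Claim~\ref{clm:kmeans}, the initial potential is at most $\cost(\sC_1)\le nR^2$. The points $c_1,\ldots,c_{k+1}$ have pairwise distances at least $R$, and every $k$-clustering puts two of them, say $y$ and $y'$, in one cluster $C$. An optimal pair for $C$ satisfies
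\[
R^2\le(w_y+w_{y'}+2h)^2\le4(w_y^2+w_{y'}^2+2h^2)\le4\,\Phi(C).
\]
Hence the potential never falls below $R^2/4$, and there are $\mathcal O(n^4\log n)$ iterations. If we maintain the sum of distances from each point to each cluster, an iteration takes $\mathcal O(nk)$ operations.

The output is stable by the stopping rule. Its potential is at most the initial potential, which is at most $\cost(\sC_0)$. Claim~\ref{clm:kmeans} now gives the cost bounds.
\end{proof}

\citet{ahmadian2017} give a polynomial-time $(9+\varepsilon)$-approximation for $k$-means in general metrics. Using its output as $\sC_0$ gives the following.

\begin{corollary}
For every fixed $\varepsilon>0$, one can compute in polynomial time a $k$-clustering that is $3\sqrt3$-IP-stable and a $(54+\varepsilon)$-approximation to the optimal $k$-means cost.
\end{corollary}

\section{Special Metrics}\label{sec:special}

Exact stability can be achieved on the real line for every $k$, and on the vertex set of a weighted tree for $k=2$ \citep{ahmadi2022}. We show that the result for trees fails for $k=3$, even if clusters are allowed to be disconnected.

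\begin{theorem}\label{thm:tree}
Let $T$ be the tree on the vertices $p,q,a,a',b,b'$ with edge lengths
\[
d(p,q)=53,\quad d(p,a)=53,\quad d(a,a')=79,\quad d(p,b)=24,\quad d(b,b')=59.
\]
The shortest-path metric of $T$ has no IP-stable $3$-clustering.
\end{theorem}

\paragraph{High-level Idea}
Suppose that $p$ and $q$ share a cluster, and that $a'$ and $b'$ lie in the other two. Then $a$ prefers the cluster of $p$ exactly when $b$ belongs to it, while $b$ prefers that cluster exactly when $a$ does not. No assignment satisfies both. The lengths are chosen so that all other clusterings fail as well.

\section{Discussion}

We showed that a stability factor of $3\sqrt3$ can be achieved in every metric, in polynomial time and together with a constant-factor guarantee for $k$-means. We have not determined the optimal factor. The threshold above which local search always terminates lies in $[3,3\sqrt3]$, but stable clusterings may always exist for a factor well below $3$. It also remains open whether our guarantee can be obtained in $\tilde{\mathcal O}(nk)$ time, and whether constant stability is compatible with a constant-factor approximation for $k$-median.

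\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:hardness}}

We reduce from the problem of partitioning the vertices of a $K_4$-free graph $G=(V,E)$ of maximum degree at most $6$ into triangles. This problem is NP-hard by the following construction of \citet{garey1979}. Start from exact cover by $3$-sets with each element in at most three sets, which is NP-hard (their problem SP2). Create a vertex for each element. For each set $T$ and each $i\in T$, add new vertices $p,q,r$ and the edges $ip,iq,pq,pr,qr$. Join the three vertices $r$ of $T$ in a triangle. The graph is $K_4$-free and has degrees at most $6$. The nine new vertices of $T$ can be covered by disjoint triangles in exactly two ways, using all elements of $T$ or none. So triangle partitions correspond to exact covers.

\paragraph{Construction}
Let $X=V\cup\{a_v,b_v,e_v:v\in V\}$, and let $Z$ be a set of $2|X|+1$ further points. Put $\dataset=X\cup Z$ and $k=|Z|$. Define a symmetric similarity $s$ by
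\begin{gather*}
s(a_v,b_v)=12,\quad s(a_v,e_v)=11,\quad s(a_v,v)=3,\quad s(b_v,v)=-1\qquad(v\in V),\\
s(u,v)=1\quad(uv\in E),\qquad s(x,z)=0\quad(x\in X,\ z\in Z).
\end{gather*}
All other pairs of distinct points, including those within $Z$, are \emph{enemies} and have $s=-30$. For distinct points let $d=54-s$. These distances lie in $[42,84]$, so $d$ is a metric. Let $\os(x,C)$ be the average of $s(x,y)$ over $y\in C\setminus\{x\}$. Each $x\in X$ has at most $8$ non-enemies in $X\setminus\{x\}$, and its positive similarities sum to at most $26$.

\paragraph{Triangle partition $\Rightarrow$ IP-stable clustering}
Partition $X$ into the triangles, the pairs $\{a_v,b_v\}$ and the singletons $\{e_v\}$. Add a different point of $Z$ to each part, and leave the rest of $Z$ as singletons. This gives $k$ clusters.

A point of $Z$ that is not alone has average similarity $0$ to its own cluster and negative average similarity to all others. The points $a_v,b_v,e_v,v$ have average similarities $6,6,0,2/3$ to their own clusters. A cluster containing an enemy of $x\in X$ has negative average similarity to $x$, because $26<30$. Since $G$ is $K_4$-free, the only foreign clusters without an enemy of $x$ are the following:
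\begin{itemize}
\item the singletons of $Z$, with average similarity $0$;
\item the cluster of $e_v$ when $x=a_v$, with average similarity $11/2$;
\item the cluster of $a_v$ and $b_v$ when $x=v$, with average similarity $2/3$.
\end{itemize}
Hence every point is stable.

\paragraph{$1.001$-IP-stable clustering $\Rightarrow$ triangle partition}
All distances are at most $84$. So every point $x$ that is not alone satisfies
\begin{equation}\label{eq:additive}
\os(x,C(x))\ge\os(x,C')-\tfrac1{10}\qquad\text{for all }C'\ne C(x).
\end{equation}
At most $n-k=|X|$ clusters have more than one point, and at most $|X|$ clusters are singletons from $X$. Thus some point of $Z$ is alone. By \eqref{eq:additive}, every $x\in X$ that is not alone satisfies
\begin{equation}\label{eq:baseline}
\os(x,C(x))\ge-\tfrac1{10}.
\end{equation}

\emph{Each cluster has exactly one point of $Z$.}
Otherwise, since $k=|Z|$, one cluster has no point of $Z$, and another cluster $C$ has $j\ge2$ of them. Let $m=|C|$. Applying \eqref{eq:additive} to a point of $C\cap Z$ gives $30(j-1)\le(m-1)/10$. This forces $m\ge301$ and $j<m$. Applying \eqref{eq:baseline} to a point of $C\cap X$ gives $30(m-j-9)-26\le(m-1)/10$. The two inequalities sum to $30(m-10)-26\le(m-1)/5$, which is false for $m\ge301$.

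Call the nonempty intersections of clusters with $X$ \emph{parts}. Every $x\in X$ shares its cluster with a point of $Z$, so \eqref{eq:additive} and \eqref{eq:baseline} apply to it.

\emph{No part contains two enemies.}
If $x$ has $f\ge1$ enemies in its part, then the part has at most $f+9$ points. Then \eqref{eq:baseline} gives $26-30f\ge-(f+9)/10$, which is false.

\emph{Each $v\in V$ lies in a part that is a triangle of $G$.}
The part of $b_v$ is a subset of $\{a_v,b_v,v\}$. We exclude three of the four possibilities.
\begin{itemize}
\item If it is $\{b_v,v\}$, then $b_v$ has average similarity $-1/2$, contradicting \eqref{eq:baseline}.
\item If it is $\{b_v\}$, then the part of $a_v$ is $\{a_v\}$, $\{a_v,v\}$ or $\{a_v,e_v\}$. So $a_v$ has average similarity at most $11/2$ to its own cluster and $6$ to that of $b_v$, contradicting \eqref{eq:additive}.
\item If it is $\{a_v,b_v,v\}$, then $\{e_v\}$ is a part. So $a_v$ has average similarity $5$ to its own cluster and $11/2$ to that of $e_v$, contradicting \eqref{eq:additive}.
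\end{itemize}
Hence $\{a_v,b_v\}$ is a part, and $v$ has average similarity $2/3$ to its cluster. The part of $v$ is a clique of $G$ with $1$, $2$ or $3$ vertices, which gives $v$ average similarity $0$, $1/2$ or $2/3$. By \eqref{eq:additive}, it has $3$ vertices. \hfill$\square$

\section{Missing Proofs from Section~\ref{sec:approx}}

\subsection{Proof of Claim~\ref{clm:kkt}}
\begin{proof}
For $m\ge2$ the objective is a positive definite quadratic form, and the constraints are linear and satisfiable. So the minimum is attained and satisfies the Karush--Kuhn--Tucker conditions. We apply them to half the objective. They give multipliers $\lambda_{yz}\ge0$, one for each unordered pair of distinct points of $S$, such that $\lambda_{yz}>0$ only if \eqref{eq:feasible} is tight for $\{y,z\}$, and
\begin{equation}\label{eq:kkt}
w_y=\sum_{z\ne y}\lambda_{yz}\quad(y\in S),\qquad (m-1)h=\Lambda:=\sum_{\{y,z\}}\lambda_{yz}.
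\end{equation}
Hence $w\ge0$, $h\ge0$ and $\sum_yw_y=2\Lambda=2(m-1)h$.
\end{proof}

\subsection{Proof of Claim~\ref{clm:three}}
\begin{proof}
Write $u_y=d(x,y)$, and take the multipliers from \eqref{eq:kkt}. Call a pair $\{y,z\}$ \emph{active} if $\lambda_{yz}>0$. We use three facts. First, an active pair satisfies $0<w_y,w_z\le\Lambda$ and
\begin{equation}\label{eq:active}
u_y+u_z\ge d(y,z)=w_y+w_z+2h.
\end{equation}
Second, by \eqref{eq:kkt}, every $g\in\R^S$ satisfies
\begin{equation}\label{eq:count}
\sum_{y:\,w_y>0}g_y=\sum_{\{y,z\}\text{ active}}\lambda_{yz}\Big(\frac{g_y}{w_y}+\frac{g_z}{w_z}\Big).
\end{equation}
Third,
\begin{equation}\label{eq:W}
W\le u_y+w_y\qquad\text{for all }y\in S.
\end{equation}
Indeed, for $z\ne y$ we have $u_z\le u_y+d(y,z)\le u_y+w_y+w_z+2h$, and so $u_z-w_z-2h\le u_y+w_y$. The two remaining terms in the definition of $W$, namely $0$ and $u_y-w_y-2h$, are also at most $u_y+w_y$.

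\medskip\noindent\emph{Proof of (i).}
We may assume $h>0$, so that $\Lambda>0$. By \eqref{eq:active}, each active pair satisfies
\[
\frac{u_y}{w_y}+\frac{u_z}{w_z}\ge\frac{w_y+w_z+2h}{\max\{w_y,w_z\}}\ge1+\frac{2h}{\Lambda}.
\]
Now \eqref{eq:count} with $g=u$ gives $mb\ge\Lambda+2h=(m+1)h$.

\medskip\noindent\emph{Proof of (ii).}
Average \eqref{eq:W} over $S$ and use $\sum_yw_y\le2mh$.

\medskip\noindent\emph{Proof of (iii).}
If $W\le h$, this follows from (i). So assume $M:=W-h>0$, and set
\[
g_y=2u_y-W-h,\qquad e_y=u_y-w_y-h.
\]
Our goal is to show $\sum_yg_y\ge0$. By \eqref{eq:W} and by direct substitution, respectively,
\begin{equation}\label{eq:ge}
g_y\ge e_y\qquad\text{and}\qquad2w_y=M+g_y-2e_y.
\end{equation}
If $w_y=0$, then $u_y\ge W$ by \eqref{eq:W}, and $g_y\ge M>0$. By \eqref{eq:count}, it therefore suffices to prove $g_y/w_y+g_z/w_z\ge0$ for each active pair.

This is clear if $g_y,g_z\ge0$. Otherwise, say $g_y=-\theta<0$. Then $e_y\le-\theta$, so \eqref{eq:ge} gives $2w_y\ge M+\theta$. Inequality \eqref{eq:active} says that $e_y+e_z\ge0$. Hence $g_z\ge e_z\ge\theta$, and \eqref{eq:ge} gives $2w_z\le M+g_z$. It follows that
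\[
\frac{g_y}{w_y}+\frac{g_z}{w_z}\ge-\frac{2\theta}{M+\theta}+\frac{2g_z}{M+g_z}\ge0,
\]
because $\xi\mapsto\xi/(M+\xi)$ is increasing for $\xi\ge0$.
\end{proof}

\subsection{Proof of Claim~\ref{clm:kmeans}}
\begin{proof}
The first inequality is \eqref{eq:center}. For the second, let $S$ be a cluster with $m\ge2$ points and let $(w,h)$ be optimal for it. By \eqref{eq:feasible}, $d(y,z)^2\le3(w_y^2+w_z^2+4h^2)$ for distinct $y,z\in S$. Summing over unordered pairs gives
\[
Q:=\sum_{\{y,z\}\subseteq S}d(y,z)^2\le3(m-1)\sum_{y\in S}w_y^2+6m(m-1)h^2\le3m\,\Phi(S).
\]
A uniformly random center from $S$ has expected cost $2Q/m\le6\,\Phi(S)$. In the Euclidean version, the mean of $S$ has cost $Q/m\le3\,\Phi(S)$. Now sum over the clusters.
\end{proof}

\section{Proof of Theorem~\ref{thm:tree}}

The distances in $T$ are as follows.
\[
\begin{array}{c|ccccc}
 & q&a&a'&b&b'\\\hline
p&53&53&132&24&83\\
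q& &106&185&77&136\\
a& & &79&77&136\\
a'& & & &156&215\\
b& & & & &59
\end{array}
\]
Suppose that an IP-stable $3$-clustering exists.

\paragraph{Each leaf is alone or shares a cluster with its neighbor.}
Let $y$ be a leaf with neighbor $z$, and suppose that $y\in C$, $|C|\ge2$ and $z\in D\ne C$. There are six vertices and three clusters, so $|D|\le3$. Put $\ell=d(y,z)$, $\gamma=\od(z,C\setminus\{y\})>0$ and $\delta=\od(z,D)$. Every path from $y$ passes through $z$, so the stability of $y$ gives
\[
\ell+\gamma\le\ell+(1-1/|D|)\,\delta.
\]
Hence $\gamma\le\frac23\delta<\delta$. The stability of $z$ gives $\delta\le\od(z,C)$, and $\od(z,C)$ is a proper convex combination of $\gamma$ and $\ell$. Therefore $\delta<\ell$ and $\gamma<\frac23\ell$.

For $y=a'$ this is impossible, since every other vertex is at distance at least $53>\frac23\cdot79$ from $a$. For $y\in\{q,b'\}$, each of the disjoint sets $C\setminus\{y\}$ and $D\setminus\{z\}$ must contain a vertex at distance less than $\ell$ from $z$. Apart from $z$ itself there is only one such vertex: $b$ if $z=p$, and $p$ if $z=b$. This is a contradiction.

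\paragraph{Each cluster is connected.}
By the previous step, a disconnected cluster $C$ must contain $a$ and $b$ but not $p$. Then $C\subseteq\{a,a',b,b'\}$ and $C(p)\subseteq\{p,q\}$. So $\od(b,C)\ge59$ and $\od(b,C(p))\le101/2$, and $b$ is not stable.

\paragraph{No clustering into connected sets is stable.}
Such a clustering is obtained by deleting two of the five edges. The table lists all ten cases. In each, a point $x$ has $\od(x,C(x))>\od(x,C')$.
\[
\begin{array}{llccc}
\toprule
\text{Clusters}&x&\od(x,C(x))&C'&\od(x,C')\\
\midrule
\{p,q\},\{a,a'\},\{b,b'\}&b&59&\{p,q\}&101/2\\
\{p,q,b\},\{a,a'\},\{b'\}&a&79&\{p,q,b\}&236/3\\
\{p,q,a,b\},\{a'\},\{b'\}&b&178/3&\{b'\}&59\\
\{p,q,a\},\{a'\},\{b,b'\}&a&159/2&\{a'\}&79\\
\{p,b,b'\},\{q\},\{a,a'\}&p&107/2&\{q\}&53\\
\{p,a,b,b'\},\{q\},\{a'\}&p&160/3&\{q\}&53\\
\{p,a,a'\},\{q\},\{b,b'\}&p&185/2&\{q\}&53\\
\{p,a,a',b\},\{q\},\{b'\}&p&209/3&\{q\}&53\\
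\{p,q,b,b'\},\{a\},\{a'\}&p&160/3&\{a\}&53\\
\{p,q,a,a'\},\{b\},\{b'\}&p&238/3&\{b\}&24\\
\bottomrule
\end{array}
\]
This completes the proof. \hfill$\square$

\section{Hard Instances for Local Search}

In this section, we prove Theorem~\ref{thm:cycle}. We first describe periodic histories of single clusters, and then glue copies of them together.

A \emph{tour} is a cyclic sequence $S_0,S_1,\ldots,S_\ell=S_0$ of nonempty finite multisets of vertices of a finite weighted tree, in which each step inserts or deletes one point. The \emph{value} of a step is the average distance from that point to the smaller of the two multisets. A tour has equally many insertions and deletions.

\begin{lemma}[Gluing]\label{lem:glue}
Suppose that the deletions of a finite nonempty family of tours can be matched bijectively with its insertions, so that the value of each deletion exceeds $t$ times the value of its partner. Then some clustering of a finite metric space admits an infinite sequence of $t$-moves.
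\end{lemma}

\begin{proof}
Let $F$ be the disjoint union of the edge sets of the trees. Give the group $\Gamma=\mathbb Z_2^F$ the Hamming metric weighted by the edge lengths, which is invariant under translation. Root each tree, and map each vertex to the indicator vector of its path to the root. This embeds each tree isometrically in $\Gamma$.

For each tour $\tau$, each index $j$ modulo its length, and each $g\in\Gamma$, create a cluster $(\tau,j,g)$ of new data points whose locations form the multiset $S^\tau_j+g$. For now, distinct data points may share a location.

Consider a matched pair of steps. Say that $S^\tau_j\to S^\tau_{j+1}$ deletes $v$ and that $S^{\tau'}_{j'}\to S^{\tau'}_{j'+1}$ inserts $v'$. For each $g\in\Gamma$, move a point located at $g$ from the cluster $(\tau,j,g+v)$ to the cluster $(\tau',j',g+v')$. The two average distances of this point are the values of the two steps, so this is a $t$-move. Over all matched pairs and all $g$, each cluster takes part in exactly one move. The moves can therefore be made one after another. Afterwards, the cluster $(\tau,j,g)$ has locations $S^\tau_{j+1}+g$. Up to relabeling this is the initial configuration, so the process can be repeated forever.

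Finally, add $\eta>0$ to the distance between every two distinct data points. The result is a metric. Only finitely many strict inequalities were used, and they remain true for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Since $t<3$, we can fix $\sigma\in(0,\frac12)$ and an integer $i_0\ge1$ such that
\begin{equation}\label{eq:sigma}
1+\frac{1-i^{\sigma-1}}{1-\sigma}>t\qquad\text{for all }i>i_0.
\end{equation}
For an integer $N$, put $r=N^{-\sigma}/12$ and $L=\lceil6/r\rceil$. As $L^2=\mathcal O(N^{2\sigma})=o(N)$, we can fix $N$ with $i_0(L^2+L)\le N$.

\paragraph{The star tour.}
Take a star with center $o$ and leaves $y_1,\ldots,y_N$ at distances $u_i=i^{-\sigma}$ from $o$. These lengths imitate the near-extremal sequences for Hardy's inequality. Let $B\ge N$. Start from $\{o\}$, insert $B$ more copies of $o$, and then insert $y_N,\ldots,y_1$. Next delete $B$ copies of $o$, and then delete $y_N,\ldots,y_1$.

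The copies of $o$ are inserted at value $0$, and $y_i$ is inserted at value at most $u_i+N/B\le2$. All deletions have positive value. Each of the last $N$ deletions of a copy of $o$ leaves all $N$ leaves and at most $N$ copies of $o$, so it has value at least $N^{-\sigma}/2=6r$. The deletion of $y_i$ has value
\[
u_i+\frac1i\sum_{j<i}u_j\ \ge\ u_i+\frac1i\int_1^i\xi^{-\sigma}\,d\xi
\ =\ u_i\Big(1+\frac{1-i^{\sigma-1}}{1-\sigma}\Big).
\]
By \eqref{eq:sigma}, we can fix $B$ so large that this exceeds $t(u_i+N/B)$ for all $i_0<i\le N$.

\paragraph{The path tour.}
Take the path with vertices $0,r,\ldots,Lr$ on the real line. Start with one point $p$ at $0$, and proceed as follows.
\begin{enumerate}
\item Insert $L$ more points at $0$. These insertions have value $0$.
\item For $j=1,\ldots,L$, insert $L$ points at $jr$, and then delete the $L$ points other than $p$ at $(j-1)r$. At each insertion, $p$ is within distance $Lr$ of the new point. There are at least $L$ other points, all within distance $r$. So the value is at most $2r$.
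\item Delete $p$. This step has value $Lr\ge6$.
\item For $j=L-1,\ldots,0$, insert one point at $jr$, at value $r$, and then delete all points at $(j+1)r$.
\end{enumerate}
We end with a single point at $0$, so this is a tour. All its deletions have positive value. It has $L^2+L$ insertions of positive value, each of value at most $2r$.

\paragraph{The matching.}
Take one star tour and $i_0$ path tours.
\begin{itemize}
\item For $i>i_0$, match the insertion of $y_i$ with its deletion.
\item For $i\le i_0$, match the insertion of $y_i$ with the deletion of $p$ in the $i$th path tour. This is valid because $6>2t$.
\item Match the $i_0(L^2+L)\le N$ positive insertions of the path tours with distinct deletions among the last $N$ deletions of copies of $o$. This is valid because $6r>2tr$.
\end{itemize}
The remaining insertions have value $0$. The remaining deletions are equally many and have positive values, so they can be matched arbitrarily. Lemma~\ref{lem:glue} now proves the theorem.
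\end{proof}

\end{document}
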